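# SLIGHTLY PERTURBED BACKPROPAGATION WITH A MOMENTUM BOUNDS ITS OWN CURVATURE ON AVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem for split-complex backpropagation with a momentum assumes bounded output weights, in order to control the Hessian of the error. We show that the algorithm controls the Hessian by itself, on average, once its learning rate and momentum receive an arbitrarily small random perturbation. Take a tanh network of any size, any training set, any nominal learning rate $\eta$ and almost any initial weights. Then the long-run fraction of steps with Hessian norm above $K/\eta$ is almost surely at most $C/\log K$. The constant depends on the architecture, the batch size, the momentum parameter and the perturbation, but not on the sample values, on $\eta$ or on the initial weights. The same bound holds for every $C^2$ error function definable in an o-minimal structure, along runs whose weights grow subexponentially. In this generality the perturbation cannot be omitted and the rate $1/\log K$ cannot be improved. For one hidden layer with a linear output, a suitable non-saturating activation and spanning inputs, it follows that a monotone error almost surely forces the weights to converge.

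Key words: *Complex-valued neural networks, split-complex backpropagation, momentum, edge of stability, convergence*

## 1. Introduction

Split-complex networks apply a real activation function separately to the real and imaginary parts of each signal. Zhang and Wu [1] studied their training by backpropagation with a momentum (SCBPM). As in [2], the momentum is scaled so that its length is proportional to that of the gradient. They proved that the error decreases and the gradient tends to zero if the output weights stay bounded and the learning rate is small in terms of that bound.

The boundedness assumption serves to control the second derivatives of the error. It cannot be checked in advance, because it concerns a run which itself depends on the learning rate. It can be enforced by a penalty term [3], which changes the function being minimized. Without a penalty, even the gradient flow of a real network may go to infinity [4], and gradient descent with unbounded curvature may behave erratically [5]. One would therefore like to know how large the curvature can become when nothing is assumed about the run.

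Experiments suggest that the answer is of order $1/\eta$, a phenomenon called the edge of stability [6]. Under a nondegeneracy condition, almost no run converges to a stationary point whose Hessian has an eigenvalue above $2/\eta$ [7]. There are also local descriptions of the oscillations, under assumptions on the landscape near the trajectory [8, 9]. Litman [10] ties a weighted average of the curvature along the steps to $2/\eta$, which bounds the largest eigenvalue from below. Tuci et al. [11] study training as a random dynamical system with a compact attractor. We know of no earlier upper bound on the largest eigenvalue along general, possibly nonconvergent and unbounded, runs.

We prove such a bound for a slightly perturbed algorithm. It is a bound on a logarithmic time average, and it covers networks of any depth, batch and online training, and any prescribed sequence of learning rates. For one hidden layer with a linear output we derive two further results. Without momentum, for small learning rates and along runs with bounded error, the constant can be taken independent of the width. With momentum, we obtain convergence theorems whose hypotheses concern the observed error in place of the output weights. We do not claim that every run is monotone or convergent.

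The proof compares two estimates of a Jacobian determinant. Large curvature stretches volume in the weight space, but each step can fold that space only a bounded number of times. Bounding expansion by complexity is a classical idea in dynamics [12, 13, 14], and the sum of the logarithms of the unstable eigenvalues is familiar from data-rate theorems in control [15]. The perturbation prevents a nearly singular direction from cancelling the expansion. We quantify this by a fractional moment, as in [16]. The scaling of the momentum in [1] allows a change of measure that removes the memory of the algorithm.

Section 2 defines the network and the algorithm, and Section 3 states the theorems. Two examples in Section 4 show the limits of the main one. Section 5 contains the proofs.

## 2. The Network and the Perturbed Learning Method

The network has $L$ inputs, $M$ hidden neurons and one output. Its hidden weights are $w_m\in\mathbb C^L$ and its output weights are $v_m\in\mathbb C$. Superscripts $R$ and $I$ denote real and imaginary parts. For a batch $\theta=\{z^j,d^j\}_{j=1}^J\subset\mathbb C^L\times\mathbb C$, put

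$$U_m^j=w_m^{T}z^j,\qquad H_m^j=f(U_m^{j,R})+if(U_m^{j,I}),\qquad S^j=\sum_{m=1}^M v_mH_m^j,$$

$$E(W;\theta)=\frac12\sum_{j=1}^J\big|g(S^{j,R})+ig(S^{j,I})-d^j\big|^2. \tag{1}$$

Here $W\in\mathbb R^N$, with $N=2M(L+1)$, lists the real and imaginary parts of all weights. It is divided into the blocks $w_m^R$, $w_m^I$, $v^R$, $v^I$, which we index by $b$. Unless (1) is explicitly required, $E(W;\theta)$ may be any family of functions on $\mathbb R^N$ with a finite-dimensional parameter $\theta$, and the blocks may be any partition of the coordinates.

Let $\theta_n$ be the batch and $\eta_n>0$ the nominal learning rate at step $n$. Batch training means that $\theta_n$ is constant. Write

$$E_n=E(\cdot\,;\theta_n),\qquad p^n=\nabla E_n(W^n),\qquad A_n=\eta_n\nabla^2E_n(W^n).$$

Let $\Delta W^0=0$ and $\Delta W^{n+1}=W^{n+1}-W^n$. Let $u_b^n=\Delta W_b^n/\|\Delta W_b^n\|$, with $u_b^n=0$ if $\Delta W_b^n=0$. Fix $0\le s<1$ and $0<\varepsilon<1$. The algorithm is

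$$\Delta W_b^{n+1}=\eta_n\xi_n\big(-p_b^n+s\|p_b^n\|\,q_b^n\big), \tag{2}$$

where $\xi_n$ is uniform on $[1-\varepsilon,1]$. The vectors $q_b^n$ follow one of two rules.

**(P1):** $q_b^n=(1-\varepsilon)u_b^n+\varepsilon\omega_b^n$, where $\omega_b^n$ is uniform in the unit ball of block $b$.

**(P2):** $q_b^n=\zeta_nu_b^n$, where $\zeta_n$ is uniform on $[1-\varepsilon,1]$.

All the variables $\xi_n,\zeta_n,\omega_b^n$ are independent. Setting $\varepsilon=0$ and $\eta_n=\eta$ gives the SCBPM of [1] with $\tau=s\eta$. Rule (P2) perturbs only its two scalar parameters. If $s=0$, only the learning rate is perturbed.

For a square matrix $B$ with eigenvalues $\lambda_i$, counted with multiplicity, define

$$\Lambda(B)=\sum_i\log^+|\lambda_i|,\qquad \log^+t=\log\max\{1,t\}.$$

If $B$ is symmetric, then $\Lambda(B)\ge\log^+\|B\|$.

## 3. Main Results

We need three assumptions. The third is used only in Theorems 2 and 3.

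**(B1):** $E(W;\theta)$ is $C^2$ in $W$. Under (P1) it is definable, jointly in $(W,\theta)$, in an o-minimal structure on the real field. Under (P2) it is semialgebraic.

**(B2):** The sequences $\theta_n$ and $\eta_n$ are fixed in advance. The vector $W^0$ is independent of the perturbations and has a density bounded by $\rho$.

**(B3):** $E$ is given by (1) with $g(t)=t$, and the batches come from a finite training set with nonzero inputs. The function $f$ extends holomorphically to a strip $|\operatorname{Im}t|<\sigma_0$. For some $C_0$, all real $t$ and all complex $h$ with $|h|<\sigma_0$,

$$0<f'(t)\le C_0,\qquad |f'(t+h)|\le C_0f'(t).$$

Every function built from arithmetic operations, roots, real exponentials and logarithms is definable in an o-minimal structure [17, 18]. Thus, under (P1), Assumption (B1) admits tanh, logistic and softplus networks of any depth, with or without biases. Under (P2) it admits $C^2$ splines and the sigmoid $t/\sqrt{1+t^2}$. The conditions on $f$ in (B3) hold, for example, for $\tanh t$, $t/\sqrt{1+t^2}$, $t+\tanh t$ and $2t+\sqrt{1+t^2}$.

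Taking a Gaussian density in (B2) and using Fubini's theorem, each almost sure statement below holds for Lebesgue-almost every fixed $W^0$.

**Theorem 1** *Assume (B1) and (B2). There is a constant $C_*$, depending only on the family $E$, the blocks, the rule, $s$ and $\varepsilon$, with the following properties.*

*(i) For each $0<\delta<1$, with probability at least $1-\delta$, simultaneously for all $n\ge1$,*

$$\sum_{k<n}\Lambda(A_k)\le C_*n+(N+1)\log(1+\|W^n\|)+\log(6\rho)+(2N+1)\log\frac2\delta. \tag{3}$$

*(ii) Almost surely on the event $\log(1+\|W^n\|)=o(n)$,*

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\Lambda(A_k)\le C_*, \tag{4}$$

*and consequently, for every $K>1$,*

$$\limsup_{n\to\infty}\frac1n\,\#\Big\{k<n:\ \|\nabla^2E_k(W^k)\|\ge\frac K{\eta_k}\Big\}\le\frac{C_*}{\log K}. \tag{5}$$

*(iii) For the network (1), the event in (ii) contains every run if $f,g,f',g'$ are bounded, the training set is finite and $\sup_n\eta_n<\infty$.*

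*If $s=0$, one may take $C_*=N\log(16/\varepsilon)+\log(2D)$, where $D$ depends only on the family $E$. If in addition $E$ is a polynomial of degree at most $\ell$ in $W$, with $\ell\ge2$, one may take $D=(\ell-1)^N$.*

For the tanh networks of [1], conclusions (4) and (5) therefore need no hypothesis on the run. The same is true of deeper feedforward tanh networks, with blocks taken neuron by neuron.

The proof gives two more facts. Under (P2), parts (i) and (ii) remain true for the classical momentum, $\Delta W^{n+1}=\xi_n(-\eta_np^n+\beta\zeta_n\Delta W^n)$. For unperturbed gradient descent ($s=\varepsilon=0$), almost every run of subexponential growth satisfies

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\log|\det(I-A_k)|\le\log(2D). \tag{6}$$

In that case $\|A_k\|$ can tend to infinity only if eigenvalues of $A_k$ come arbitrarily close to $1$.

The constant $C_*$ grows with $N$, and Section 4 shows that in general it must. For small learning rates and one hidden layer, the batch size can replace $N$. Let $\Omega_a$ be the event that $E_n(W^n)\le a$ for all large $n$.

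**Theorem 2** *Assume (B1)–(B3), $s=0$ and $\eta_n=\eta$. For all $a,\gamma>0$ there is $\eta_0>0$, depending also on the network, the training set and $\varepsilon$, such that for each $\eta\le\eta_0$, almost surely on $\Omega_a$:*

*(i) $\displaystyle\limsup_{n\to\infty}\frac1n\sum_{k<n}\log|\det(I-\xi_kA_k)|\le\gamma$;*

*(ii) $\displaystyle\limsup_{n\to\infty}\frac1n\sum_{k<n}\Lambda(A_k)\le2J\log\frac{16}\varepsilon+\gamma$.*

Part (i) says that, up to $\gamma$, the expansion caused by eigenvalues beyond the stability threshold must be offset by the contraction caused by the others. The bound in (ii) involves neither $L$ nor $M$. For online training, $J=1$.

The last theorem returns to convergence. Define

$$Y(W)=1+\sum_{j,m}\Big(|H_m^j|+|v_m|f'(U_m^{j,R})+|v_m|f'(U_m^{j,I})\Big). \tag{7}$$

**Theorem 3** *Assume (B1)–(B3), batch training, and $\eta_n=\eta\le1$. The following hold almost surely.*

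*(i) On $\Omega_a$, $\limsup_n\frac1n\sum_{k<n}\log^+\big(\eta Y(W^k)^2\big)\le C_a$, where $C_a$ is independent of $\eta$ and of the initial weights.*

*(ii) If $E(W^n)$ has a finite limit, then $\nabla E(W^n)\to0$ along a set of indices of density one.*

*Suppose further either that $\inf f'>0$ and the inputs span $\mathbb C^L$, or that the hidden weights of the run are bounded. Then:*

*(iii) if $E(W^n)$ has a finite limit, this limit is the value of $E$ at a stationary point;*

*(iv) if $E(W^n)$ is eventually nonincreasing, then $W^n$ converges to a stationary point.*

By (i), the output weight of an unsaturated neuron is $O(\eta^{-1/2})$ most of the time. For non-saturating activations, (iv) turns the boundedness assumption of [1] into a consequence of monotonicity. The stationary set need not be finite. Gradient flow behaves differently: for real networks it can have a decreasing error and diverging weights [4].

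## 4. Examples

Both examples are exact computations with $s=0$ and $\eta_n=1$.

### 4.1 Sharpness of the bound

Consider a real linear neuron with batches of $N$ samples and zero targets:

$$E(W;\theta)=\frac12\sum_{j=1}^N(W^Tx^j)^2.$$

Fix a period $P>N$ and a number $K\ge1$. Let $x^j$ be the $j$-th coordinate vector, except that $x^j$ is multiplied by $\sqrt K$ at the times $n\equiv j\pmod P$.

Over one period, each coordinate of $W$ is multiplied by a number of modulus at most $K\varepsilon^{P-1}$. For $K=\varepsilon^{-(P-1)}$ every run is therefore bounded, while

$$\lim_{n\to\infty}\frac1n\sum_{k<n}\log^+\|A_k\|=\Big(1-\frac1P\Big)N\log\frac1\varepsilon.$$

Theorem 1 gives the upper bound $N\log(16/\varepsilon)+\log2$, so its leading term $N\log(1/\varepsilon)$ is optimal. The fraction of steps with $\|A_k\|=K$ is $N/P$, which is asymptotic to $N\log(1/\varepsilon)/\log K$ as $P\to\infty$. Hence the rate in (5) is optimal too.

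### 4.2 Necessity of the perturbation

Let $\chi:\mathbb R\to[0,1]$ be a $C^2$ spline equal to $1$ on $[\frac12,\infty)$ and to $0$ on $(-\infty,-\frac12]$. Consider the single semialgebraic function

$$E=\chi(x)\frac{(x+1)^2+z^2y_1^2+y_2^2}{2}+(1-\chi(x))\frac{(x-1)^2+y_1^2+z^2y_2^2}{2}+\frac1{1+z^2}.$$

Run gradient descent with $\varepsilon=0$ from the open set $x>\frac12$, $|y_1|<1$, $z>0$. The first step gives $x=-1$, $y_2=0$ and $z>0$. The second gives $x=1$ and $y_1=y_2=0$.

Afterwards $x$ alternates between $\pm1$, and $z_{n+1}=z_n+2z_n/(1+z_n^2)^2$. Thus $z_n\to\infty$ and $z_n=O(n)$. The error stays bounded, but $\|\nabla^2E(W^n)\|\ge z_n^2\to\infty$. So (4) fails in the class (B1) without the perturbation, even for batch training.

## 5. Proofs

Four lemmas come first, followed by the proofs of the theorems. Let $\mathcal F_n$ be generated by $W^0$ and the perturbations of steps $0,\dots,n-1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

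Call $x$ a *regular point* of $T:\mathbb R^N\to\mathbb R^N$ if $T$ is $C^1$ near $x$ and $T'(x)$ is invertible. A definable map is $C^1$ outside a closed null set [17]. For such a map and nonnegative Borel functions $\chi$ and $\phi$, the area formula reads

$$\int|\det T'(x)|\,\chi(x)\,\phi(T(x))\,dx=\int\phi(y)\sum_{x\text{ regular},\ T(x)=y}\chi(x)\,dy. \tag{8}$$

**Lemma 1** *Assume (B1). There is a constant $D\ge1$ with the following properties.*

*(a) For all $\theta$, $t>0$ and $q$, every point has at most $D$ regular preimages under the map $T$ with blocks*

$$T(W)_b=W_b+t\big(-\nabla_bE(W;\theta)+s\|\nabla_bE(W;\theta)\|q_b\big). \tag{9}$$

*(b) Under (P2), for all fixed values of $\theta_k,\eta_k,\xi_k,\zeta_k$, every point has at most $D^n$ regular preimages under the map $W^0\mapsto W^n$.*

**Proof** A regular preimage is an isolated point of its fibre. The fibres in (a) form a definable family, so they have a uniformly bounded number of connected components [17, Chapter 3]. This proves (a).

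For (b), the relation between $W^{k-1},W^k,W^{k+1}$ and the parameters of step $k$ is a fixed semialgebraic set. It is described by sign conditions on some $m$ polynomials of degree at most $\ell$. Put $W^{-1}=W^0$ and fix $W^n$. The admissible paths $(W^0,\dots,W^{n-1})$ then form a subset of $\mathbb R^{Nn}$ described by sign conditions on $mn$ polynomials of degree at most $\ell$.

By [19], the realizable sign conditions of $m'$ such polynomials in $r$ variables have altogether at most

$$\sum_{j=0}^{r}\binom{m'}j4^j\,\ell(2\ell-1)^{r-1}\le5^{m'}(2\ell)^r$$

connected components. The fibre is the projection of the set of paths onto $W^0$. It therefore has at most $\big(5^m(2\ell)^N\big)^n$ components. □

**Lemma 2** *Let $\xi$ be uniform on $[1-\varepsilon,1]$, and put $Z(\lambda)=\max\{1,|\lambda|\}/|1-\xi\lambda|$ for $\lambda\in\mathbb C$. Then*

$$Z(\lambda)\ge\tfrac12,\qquad \mathbb E\,Z(\lambda)^{1/2}\le(16/\varepsilon)^{1/2}. \tag{10}$$

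*For every $N\times N$ matrix $B$,*

$$\mathbb E\left(\frac{e^{\Lambda(B)}}{|\det(I-\xi B)|}\right)^{1/(2N)}\le(16/\varepsilon)^{1/2}. \tag{11}$$

*If $A$ is real symmetric and $Q$ is real with $\|Q\|\le1$, then*

$$\Lambda(A)\le\Lambda\big((I-sQ)A\big)+N\log\frac6{1-s}. \tag{12}$$

**Proof** The lower bound in (10) follows from $|1-\xi\lambda|\le1+|\lambda|$. If $|\lambda|\le\frac12$, then $Z(\lambda)\le2$. Otherwise $Z(\lambda)\le2/|\xi-\lambda^{-1}|$, and

$$\mathbb E\,Z(\lambda)^{1/2}\le\frac{2\sqrt2}{\varepsilon}\int_0^{\varepsilon/2}t^{-1/2}\,dt=\frac4{\sqrt\varepsilon}.$$

The quotient in (11) is the product of the numbers $Z(\lambda_i)$ over the eigenvalues of $B$. So (11) follows from Hölder's inequality.

For (12), let $G=I-sQ$, $x\in\mathbb C^N$ and $y=x-iGAx$. Since $\langle x,Ax\rangle$ is real,

$$\|y\|\,\|Ax\|\ge|\operatorname{Im}\langle y,Ax\rangle|=\operatorname{Re}\langle GAx,Ax\rangle\ge(1-s)\|Ax\|^2.$$

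Hence $\|Ax\|\le\|y\|/(1-s)$, and $\|x\|\le\|y\|+(1+s)\|Ax\|\le2\|y\|/(1-s)$. It follows that

$$\|(I-iA)x\|\le\frac3{1-s}\|(I-iGA)x\|\quad\text{for all }x.$$

Taking determinants gives

$$e^{\Lambda(A)}\le|\det(I-iA)|\le\Big(\frac3{1-s}\Big)^N|\det(I-iGA)|\le\Big(\frac6{1-s}\Big)^Ne^{\Lambda(GA)}.\qquad□$$

For the next lemma, let $\mathbf S:\mathbb R^N\to\mathbb R^{2J}$ list the numbers $S^{j,R}$ and $S^{j,I}$. Holomorphic extension refers to the complexification of the $N$ real coordinates. There are only finitely many batches, so the constants can be chosen uniformly over them.

**Lemma 3** *Assume (B3).*

*(a) For each $R>0$ there are $C,\sigma>0$ such that, for every $W\in\mathbb R^N$, the map $\mathbf S$ extends holomorphically to*

$$\{W+h:\ \|\operatorname{Re}h\|<R,\ \|\operatorname{Im}h\|<\sigma\},$$

*and its derivatives of orders $1,2,3$ are bounded there by $CY(W)$.*

*(b) For each $a>0$ there is $C$ such that, whenever $E(W)\le a$, with $Y=Y(W)$,*

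$$\|\nabla E(W)\|\le CY,\qquad Y\le C(1+\|W\|), \tag{13}$$

$$\|\nabla^2E(W)-\mathbf S'(W)^T\mathbf S'(W)\|\le CY,\qquad Y^2\le C\big(1+\|\nabla^2E(W)\|\big). \tag{14}$$

*Moreover, $\|\nabla^3E\|\le CY^2$ on the real unit ball about $W$.*

**Proof** Iterating (B3) gives $|f'(t+h)|\le Cf'(t)$ and $|f(t+h)|\le|f(t)|+C$, for real $t$, bounded $\operatorname{Re}h$ and small $\operatorname{Im}h$. Each first derivative of $\mathbf S$ is a sum, with bounded coefficients, of terms $f(U)$, $v_m^Rf'(U)$ and $v_m^If'(U)$, where $U$ is $U_m^{j,R}$ or $U_m^{j,I}$. These terms are bounded by $CY(W)$ on a domain slightly larger than the stated one. Cauchy's estimates give (a).

The error is half the squared norm of the residual $\mathbf S-\mathbf d$, where $\mathbf d$ lists the targets. This residual has norm at most $\sqrt{2a}$ at $W$ and at most $CY$ on the unit ball about $W$. Differentiation and (a) give the gradient bound, the first bound in (14) and the bound on $\nabla^3E$. The second bound in (13) holds because $f'$ is bounded.

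It remains to bound $Y^2$. We have $|\partial S^j/\partial v_m^R|=|H_m^j|$. Moving $w_m$ in the unit directions $\overline{z^j}/\|z^j\|$ and $i\overline{z^j}/\|z^j\|$ changes $S^j$ at the speeds $\|z^j\||v_m|f'(U_m^{j,R})$ and $\|z^j\||v_m|f'(U_m^{j,I})$. Thus $\|\mathbf S'(W)\|\ge c(Y-1)$, and

$$c^2(Y-1)^2\le\|\nabla^2E(W)\|+CY.$$

This implies the second bound in (14). □

**Lemma 4** *Assume (B3), fix a batch and $\eta>0$, and put $\mathcal K_R=\{W:E(W)\le R,\ Y(W)\le R\}$. There is $c_R>0$ with the following property. If $W\in\mathcal K_R$, $p=\nabla E(W)$, $\|d\|\le2\|p\|$ and $p^Td\le-(1-s)\|p\|^2$, then, for $\xi$ uniform on $[1-\varepsilon,1]$,*

$$\mathbb P\big(|E(W+\eta\xi d)-E(W)|\ge c_R\|p\|^2\big)\ge\tfrac12.$$

**Proof** We may assume $p\ne0$. Put

$$h(t)=\frac{E(W+\eta td)-E(W)}{\|p\|^2}.$$

By (13), the vectors $d$ are uniformly bounded. By Lemma 3(a), all the functions $h$ are holomorphic on one complex rectangle containing $[0,1]$, and $h''$ is uniformly bounded there. Also $h(0)=0$ and $(1-s)\eta\le|h'(0)|\le2\eta$. They therefore form a normal family, none of whose limits is identically zero.

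Suppose the claim fails. Then there are functions $h_k$ in the family with $\mathbb P(|h_k(\xi)|<1/k)>\frac12$. A subsequence converges uniformly on $[0,1]$ to a holomorphic limit $h$, and $\mathbb P(h(\xi)=0)\ge\frac12$. This is impossible, since $h$ has only finitely many zeros in $[0,1]$. □

**Proof of Theorem 1.** Let $\psi(x)=(1+\|x\|)^{-N-1}$. Its integral equals the volume of the unit ball of $\mathbb R^N$, which is less than $6$. We construct positive $\mathcal F_{k+1}$-measurable variables $\pi_k$, with products $\Pi_n=\pi_0\cdots\pi_{n-1}$, and constants $D_1,D_2$ such that

$$\mathbb E\big[\Pi_n\psi(W^n)\big]\le6\rho D_1^n, \tag{15}$$

$$\mathbb E\Big[\big(e^{\Lambda(A_k)}/\pi_k\big)^{1/(2N)}\,\Big|\,\mathcal F_k\Big]\le D_2^{1/(2N)}. \tag{16}$$

*Rule (P1).* Let $e_b^k=p_b^k/\|p_b^k\|$, with $e_b^k=0$ if $p_b^k=0$. Let $Q_k$ be the block diagonal matrix with blocks $q_b^k(e_b^k)^T$, so that $\|Q_k\|\le1$. Define

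$$\pi_k=\big|\det\big(I-\xi_k(I-sQ_k)A_k\big)\big|.$$

The variable $\xi_k$ is independent of $\mathcal F_k$ and $q^k$. Hence $\pi_k>0$ almost surely, and (11) and (12) give (16) with $D_2=\big(96/((1-s)\varepsilon)\big)^N$.

To prove (15), first regard all the $q^k$ and $\xi_k$ as fixed parameters. Step $k$ is then a map $T_k$ of the form (9), and $\pi_k$ is a function of $W^k$. This function equals $|\det T_k'|$ wherever $T_k$ is differentiable. Indeed, for blocks with $p_b\ne0$ this is the chain rule. If $p_b=0$ and $sq_b\ne0$, differentiability of $T_k$ makes $\|\nabla_bE_k\|$ differentiable at one of its minima, so its derivative is zero.

By (8) and Lemma 1(a),

$$\int\pi_k(x)\,\phi(T_k(x))\,dx\le D\int\phi(y)\,dy\qquad(\phi\ge0).$$

Applying this $n$ times gives

$$\int\Pi_n\,\psi(W^n)\,dW^0\le6D^n \tag{17}$$

for every fixed choice of the parameters.

In the actual algorithm $q^k$ depends on the past. Given $\mathcal F_k$, however, the vectors $q_b^k$ are independent and uniform in balls of radius $\varepsilon$ contained in the unit balls. So $q^k$ has conditional density at most $\varepsilon^{-N}$ with respect to the uniform probability measure on the product of the unit balls.

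It follows that $(W^0,q^0,\xi_0,\dots,q^{n-1},\xi_{n-1})$ has joint density at most $\rho\varepsilon^{-Nn}$. The reference measure is the product of Lebesgue measure in $W^0$ and the uniform probability measures in the other variables. Integrating (17) proves (15) with $D_1=D\varepsilon^{-N}$.

If $s=0$, the vectors $q^k$ play no role and (12) is not needed. Then $D_1=D$ and $D_2=(16/\varepsilon)^N$. For a polynomial of degree at most $\ell$, Bézout's theorem bounds the number of regular preimages by $(\ell-1)^N$.

*Rule (P2).* Write the step as $\Delta W^{k+1}=\xi_k(-\eta_kp^k+\zeta_km^k)$, where $m_b^k=s\eta_k\|p_b^k\|u_b^k$. For fixed perturbations, $W^k$ and $m^k$ are semialgebraic functions of $W^0$. By (B2) and Fubini's theorem they are almost surely differentiable at $W^0$. Their derivatives $X_k$ and $V_k$ are $\mathcal F_k$-measurable, $X_0=I$, and

$$X_{k+1}=(I-\xi_kA_k)X_k+\xi_k\zeta_kV_k.$$

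If $X_k$ is invertible, then almost surely

$$\pi_k:=\frac{|\det X_{k+1}|}{|\det X_k|}=|\det(I-\xi_kA_k)|\,|\det(I-\zeta_kB_k)|,$$

where $B_k=-\xi_k(I-\xi_kA_k)^{-1}V_kX_k^{-1}$ does not depend on $\zeta_k$. In particular, by induction, every $X_k$ is almost surely invertible.

Apply (11) first in $\zeta_k$, using $\Lambda(B_k)\ge0$, and then in $\xi_k$. This gives (16) with $D_2=(16/\varepsilon)^{2N}$. Since $\Pi_n=|\det X_n|$, formula (8) and Lemma 1(b) give (15) with $D_1=D$.

This argument and Lemma 1(b) use only that $m^k$ is a fixed semialgebraic function of $(\eta_k,p^k,\Delta W^k)$. They therefore cover the classical momentum as well.

*Conclusion.* By (15), Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\Pi_n\psi(W^n)\le6\rho\,(2D_1)^n\,\frac2\delta\qquad\text{for all }n\ge1. \tag{18}$$

By (16), the products $\prod_{k<n}\big(e^{\Lambda(A_k)}/(D_2\pi_k)\big)^{1/(2N)}$ form a nonnegative supermartingale starting from $1$. By the maximal inequality, with probability at least $1-\delta/2$,

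$$\sum_{k<n}\Lambda(A_k)\le\log\Pi_n+n\log D_2+2N\log\frac2\delta\qquad\text{for all }n\ge1. \tag{19}$$

Together, (18) and (19) give (3) with $C_*=\log(2D_1D_2)$. Dividing by $n$, letting $n\to\infty$ and then $\delta\to0$, we obtain (4). Each step counted in (5) contributes at least $\log K$ to the sum in (4), which proves (5). For $s=0$, inequality (18) does not use $\varepsilon>0$, and this proves (6).

For (iii), note that $\|\Delta W_b^{n+1}\|\le2\eta_n\|p_b^n\|$. The gradient in the output weights is bounded, so these weights are $O(n)$. The gradient in the hidden weights is then $O(n)$, so $\|W^n\|=O(n^2)$. In a deeper feedforward network, the same argument applied from the last layer backwards gives polynomial growth. □

**Proof of Theorem 2.** We first record a bound that holds for every $s$. On $\Omega_a$, (13) gives $1+\|W^{n+1}\|\le(1+C\eta)(1+\|W^n\|)$ for large $n$. By (3), almost surely on $\Omega_a$,

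$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\Lambda(A_k)\le C_*+C\eta. \tag{20}$$

Now let $s=0$. The constants below are independent of $\eta$. Step $k$ is the map $T_k(x)=x-\eta\xi_k\nabla E_k(x)$. Call $x$ *good* for this step if

$$E_k(x)\le a,\qquad \eta\|\nabla^2E_k(x)\|\le\eta^{-1/6},$$

and all singular values of $T_k'(x)$ are at least $\eta^{1/8}$.

For small $\eta$, the map $T_k$ is injective on the good points. Indeed, (14) gives $Y\le C\eta^{-7/12}$ at such points. By (13), two good points $x,x'$ with the same image satisfy $\|x-x'\|\le C\eta^{5/12}$. By the bound on $\nabla^3E$ in Lemma 3, $T_k'$ varies on the segment between them by at most

$$C\eta\cdot\eta^{-7/6}\cdot\eta^{5/12}=C\eta^{1/4}.$$

Thus $0=\|T_k(x)-T_k(x')\|\ge(\eta^{1/8}-C\eta^{1/4})\|x-x'\|$, which forces $x=x'$.

Next let $b_n$ count the steps $k<n$ at which $W^k$ is not good. By (20), the steps with $\|A_k\|>\eta^{-1/6}$ have upper density at most $C/\log(1/\eta)$. For real $\lambda$ and $0<t\le\frac12$ we have $\mathbb P(|1-\xi\lambda|\le t)\le4t/\varepsilon$. The strong law for bounded martingale differences therefore gives, almost surely on $\Omega_a$,

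$$\limsup_{n\to\infty}\frac{b_n}n\le\beta(\eta):=\frac C{\log(1/\eta)}+\frac{4N\eta^{1/8}}\varepsilon.$$

Fix $0<\vartheta<1$. In (8), take $\chi=1$ at good points and $\chi=\vartheta$ elsewhere. The sum over each fibre is then at most $1+D\vartheta$. Iterating as in (17), we get

$$\mathbb E\big[\Pi_n\vartheta^{b_n}\psi(W^n)\big]\le6\rho(1+D\vartheta)^n.$$

By Markov's inequality and the Borel–Cantelli lemma, the variable inside the expectation is almost surely at most $n^2(1+D\vartheta)^n$ for large $n$. Hence, almost surely on $\Omega_a$,

$$\limsup_{n\to\infty}\frac1n\log\Pi_n\le D\vartheta+\beta(\eta)\log\frac1\vartheta+C\eta. \tag{21}$$

Choosing first $\vartheta$ and then $\eta_0$ small proves (i).

For (ii), write $\Lambda(A_k)-\log\pi_k=\sum_i\log Z(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $A_k$. By (10), each summand has conditional mean at most $\log(16/\varepsilon)$ and a uniformly bounded conditional second moment.

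Suppose $E_k(W^k)\le a$ and $\|A_k\|\le\eta^{-1/6}$. The matrix $\mathbf S'^T\mathbf S'$ has rank at most $2J$. By (14) and Weyl's inequality, all but at most $2J$ eigenvalues of $A_k$ have modulus at most $C\eta^{5/12}$. So the conditional mean of the sum is at most

$$2J\log(16/\varepsilon)+C\eta^{5/12}.$$

At the remaining steps, whose upper density is at most $\beta(\eta)$, it is at most $N\log(16/\varepsilon)$. The strong law for martingale differences with bounded variances, together with (21), proves (ii) for small $\vartheta$ and $\eta_0$. □

**Proof of Theorem 3.** By (14), $\eta Y(W^k)^2\le C(1+\|A_k\|)$ whenever $E(W^k)\le a$. So (i) follows from (20). In particular, almost surely on runs with bounded error,

$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\frac1n\,\#\{k<n:W^k\notin\mathcal K_R\}=0. \tag{22}$$

For a positive integer $R$, let $G_n$ be the event

$$|E(W^{n+1})-E(W^n)|\ge c_R\|p^n\|^2.$$

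Since $\|q_b^n\|\le1$, the vector in parentheses in (2) satisfies the conditions on $d$ in Lemma 4. Hence $\mathbb P(G_n\mid\mathcal F_n)\ge\frac12$ whenever $W^n\in\mathcal K_R$.

A series of uniformly bounded, nonnegative, adapted variables converges almost surely on the same event as the series of their conditional means [20, Chapter VII]. Let $x_n\ge0$ be uniformly bounded, $\mathcal F_n$-measurable, and zero when $W^n\notin\mathcal K_R$. Then, almost surely,

$$\sum_nx_n\mathbf 1_{G_n}<\infty\quad\Longrightarrow\quad\sum_nx_n<\infty. \tag{23}$$

Take for $x_n$ the indicator of $\{W^n\in\mathcal K_R,\ \|p^n\|\ge1/r\}$, where $r$ is a positive integer. If $E(W^n)$ converges, the first series in (23) has only finitely many nonzero terms. Thus, for every $R$, the gradient tends to zero along the visits to $\mathcal K_R$. By (22), the set $\{n:\|p^n\|\ge1/r\}$ has density zero for every $r$. This is equivalent to (ii).

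Under either of the additional hypotheses, a bound on $Y(W^n)$ gives a bound on $W^n$. In the first case, $Y$ controls $|v_m|$ and $|U_m^j|$, and the inputs span $\mathbb C^L$. In the second, the values of $f'$ in (7) are bounded away from zero along the run.

If $E(W^n)\to E^\star$, then (22) provides a subsequence in some $\mathcal K_R$ that converges to a point $W^\star$. The gradient tends to zero along it. Therefore $\nabla E(W^\star)=0$ and $E(W^\star)=E^\star$, which proves (iii).

For (iv) we adapt the usual Łojasiewicz argument [21]. Apply (23) to $x_n=\|p^n\|\mathbf 1_{\{W^n\in\mathcal B\}}$, simultaneously for all open balls $\mathcal B$ with rational centre and radius. Each such ball lies in some $\mathcal K_R$.

Since $E$ is analytic, Łojasiewicz's inequality provides such a ball containing $W^\star$, and an exponent $0<\mu<1$, with $\|\nabla E\|\ge c|E-E^\star|^\mu$ on $\mathcal B$. Put $e_n=E(W^n)-E^\star$. For large $n$ this sequence is nonnegative and nonincreasing. If $W^n\in\mathcal B$, $p^n\ne0$ and $G_n$ occurs, then $e_n>0$, and concavity gives

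$$e_n^{1-\mu}-e_{n+1}^{1-\mu}\ge(1-\mu)\,e_n^{-\mu}\,c_R\|p^n\|^2\ge c\|p^n\|.$$

The left side is nonnegative at all large $n$ and telescopes. Hence $\sum_nx_n\mathbf 1_{G_n}<\infty$, and (23) gives $\sum_nx_n<\infty$.

Since $\|\Delta W^{n+1}\|\le2\eta\|p^n\|$, the steps that start in $\mathcal B$ have finite total length. The run comes arbitrarily close to the interior point $W^\star$ at arbitrarily late times. It therefore eventually stays in $\mathcal B$, has finite length, and converges to $W^\star$. □
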